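# Lower bounds for strong opacity on a corridor with one side room

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang, Zhang, Li and Chen introduced strong current-state and initial-state opacity, with location privacy as a motivation. They verify these properties, and strong infinite-step opacity, by determinizing the non-secret subautomaton. We ask whether the exponential cost can be avoided on location models, that is, nondeterministic automata in which every move can be undone. With the initial states given as part of the input, all three properties are PSPACE-complete on a corridor with one side room. Two observable events suffice, and the side room is the only secret state, so the non-secret subautomaton is a path. On such systems with $n$ states, the shortest run that leaks the secret has worst-case length $2^{\Theta(n)}$. Without the side room, this length is $\Theta(n^2)$ and verification is coNP-complete. If instead every state is initial, every event is observable, and the non-secret states form disjoint paths, verification takes polynomial time.

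## 1 Introduction

Opacity requires that an intruder who knows a system and observes its events cannot establish a secret. Its standard state-based versions include current-state opacity [2] and initial-state opacity [3]. These allow the intruder to learn that some secret state was visited, provided the time of the visit stays uncertain. Strong $K$-step opacity [4] and strong infinite-step opacity (Inf-SSO) [5] were introduced to exclude such inferences.

Han, Zhang, Zhang, Li and Chen [1] added *strong current-state opacity* (SCSO) and *strong initial-state opacity* (SISO). They delete the secret states of a system $G$, determinize the remaining subautomaton $G_{dss}$, and compose the result with $G$. This decides SCSO, SISO and Inf-SSO in time $O(|X|^4|\Sigma_o||\Sigma_{uo}||\Sigma|2^{|X|})$. The method was later extended to enforcement [6].

For unrestricted automata, an exponential cost is expected. Current-state opacity is PSPACE-complete [7], even when all cycles are self-loops [8], and conditional exponential lower bounds are known [9]. The shortest word that empties a state estimate can also be exponentially long [10].

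The application that motivates [1], however, is a user who hides a visit to a hospital or a bank; see also [11]. In such a model the states are places, a passage can usually be taken in both directions, and the graph is sparse. The reductions above do not respect these restrictions. Automata with undirected state graphs have been studied for their state complexity [12], but we know of no opacity lower bound for undirected paths or trees.

Since only $G_{dss}$ is determinized, one might hope for a large improvement when deleting the secret leaves a bare corridor. We show that this hope fails, and we identify two restrictions under which the cost does fall. Our contributions are as follows.

- On a corridor with one side room, with two observable events and a given set of initial states, SCSO, SISO and Inf-SSO are PSPACE-complete. The side room is the only secret state. The shortest leak can have length $2^{\Omega(n)}$, so the size and search depth of the construction in [1] are optimal on this class up to a constant factor in the exponent (Theorem 3.1).
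- The side room is necessary for exponential leaks. On corridors and rings, shortest leaks have polynomial length (Theorem 4.1). On corridors the worst case is $\Theta(n^2)$, and verification is coNP-complete (Theorem 4.2).
- The intruder's knowledge of the initial states also matters. If every state is initial, every event is observable, and the non-secret states form disjoint paths, a polynomial-time simulation test replaces the observer (Theorem 5.1).

We use several earlier ideas. Describing computations by forbidden patterns goes back to Meyer and Stockmeyer [13]. Removing zigzags from a walk is standard; see Pratt-Hartmann [14]. Encoding sets by notches in oriented paths comes from reductions between homomorphism problems [15, 16]. Theorem 5.1 is a labelled variant of the path duality of Hell and Zhu [17]. The main new ingredient is a 20-state gadget that makes two-way corridors behave as one-way shift registers.

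Section 2 gives the model and a construction used in both lower bounds. Section 3 treats a corridor with a side room, Section 4 treats corridors and rings, and Section 5 treats an unknown initial state. Section 6 concludes.

## 2 Preliminaries

### 2.1 System model

A system is a nondeterministic finite automaton $G=(X,\Sigma,\delta,X_0)$ with observable events $\Sigma_o\subseteq\Sigma$ and secret states $X_S\subseteq X$. We write $n=|X|$.

A *walk* is a sequence of consecutive transitions, and a *run* is a walk starting in $X_0$. The *observation* of a walk is its sequence of observable events. A walk is *non-secret* if none of its states is secret.

**Definition 2.1 (Map).** A system is a *map* if the following hold.

- There is an involution $\sigma\mapsto\bar\sigma$ of $\Sigma$, preserving $\Sigma_o$, such that $y\in\delta(x,\sigma)$ if and only if $x\in\delta(y,\bar\sigma)$.
- There are no self-loops, and there is at most one transition from any state to any other.
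- The resulting undirected graph is connected.

A map is a *corridor* if its graph is a path, and a *ring* if its graph is a cycle. A *corridor with a side room* is a path together with one further state, the side room, which is adjacent to one inner state of the path.

### 2.2 Strong opacity

A *decoy* for a run is a non-secret run with the same observation. A *leak* is a run without a decoy. The definitions of [1] can be restated as follows.

**Definition 2.2 (Strong opacity [1]).** A system is SCSO if no leak ends in $X_S$. It is SISO if no leak starts in $X_S$. It is Inf-SSO if it has no leak.

Every extension of a leak is a leak, and every leak visits $X_S$. Hence SCSO and Inf-SSO coincide on maps.

**Remark 2.1.** The concurrent composition $Cc(G,Obs(G_{dss}))$ of [1] pairs the last state of a run with the set of last states of its decoys. A run is a leak exactly when this set is empty. Guessing a path in the composition shows that all three properties are in PSPACE. A shortest leak repeats no pair. Its length $L$ is therefore less than $n2^n$, and the observer $Obs(G_{dss})$ has at least $L/n$ states.

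### 2.3 Hosts and tracks

In our lower bounds, each state has a *height* in $\{0,\dots,H\}$, where $H\ge3$, and adjacent states differ in height by one. The events are $\uparrow$ and $\downarrow$. Both are observable and report the change of height. All initial states have height $0$, so two runs have the same observation exactly when they have the same sequence of heights.

The *profile* $[h_0,h_1,\dots,h_r]$ is the sequence of heights that goes monotonically, in unit steps, from $h_0$ to $h_1$, then to $h_2$, and so on. We use the same notation for a corridor with these heights. Profiles are concatenated by identifying an end with the next beginning.

A walk or profile *crosses* a profile $p$ if its sequence of heights can be walked in the corridor $p$ from the first state to the last. We repeatedly use two immediate facts.

- Crossing is transitive, and it is preserved by concatenation and reversal.
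- A walk from height $a$ to height $b$ that stays between these heights crosses $[a,b]$.

**Definition 2.3 (Host).** A *host* is a tree with heights, with a distinguished state $s$ of height $0$ and exactly one state $t$ of height $H$, which is a leaf. An *ascent* is a walk in the host from $s$ to its first visit to $t$. Cutting an ascent whenever it is at height $0$ divides it into *blocks*. All blocks but the last end at height $0$ and are called *closed*.

**Definition 2.4 (Track).** A *link* is a profile of positive length that starts at height $0$, ends at height $0$ or $H$, and has all inner heights in $\{1,\dots,H-1\}$. A *track* is a concatenation of links. The states where its links begin are its *joints*, some of which are *marked*. Its last state is its *exit*.

Given an ascent, a *token* is a walk that starts at a marked joint, stays in its track, and has the same heights as a prefix of the ascent. The ascent *triggers* the track if some token reaches the exit.

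During one block, a token stays in one link. It can be at a joint or an exit only at the beginning or end of a block.

Put $Z=[0,H-1,0]$. The *guard* for a link $g$ is the track $Zg$ with its second joint marked. A token can wait at this joint through any closed block by walking inside $Z$. Thus an ascent triggers the guard exactly when one of its blocks crosses $g$. The guards for $[0,h,0]$, $1\le h\le H-2$, are the *low guards*. An ascent triggers a low guard exactly when one of its closed blocks fails to reach height $H-1$.

**Definition 2.5 (Assembly).** Given a host and a list of tracks, first add the low guards to the list. Then attach a corridor to $t$ as follows.

- For each track $\tau$ in turn, append $[H,0,1,0]\,\tau$. If $\tau$ ends at height $0$, also append $[0,H]$.
- After the last track, append $[H,0]$.

Set $X_S=\{s\}$, and let $X_0$ consist of $s$ and all marked joints. An ascent is *safe* if it triggers no track.

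**Proposition 2.1.** *The leaks of an assembly are exactly the runs that begin with a safe ascent. In particular, SCSO, SISO and Inf-SSO coincide on assemblies.*

*Proof.* Call the appended pieces $[H,0]$ and $[0,H]$ *ramps*. Ramps are non-secret, and a decoy that is on a ramp can follow every continuation of a run. The state $t$ and all exits lie on ramps.

($\Rightarrow$) A run from a marked joint is its own decoy until it meets a ramp, which it must do before reaching $s$. It is therefore not a leak. A run from $s$ that avoids $t$ stays below height $H$, so it has a decoy in the link $Z$ of a low guard. A run that begins with an unsafe ascent has a decoy that goes to an exit and then stays on a ramp.

($\Leftarrow$) Suppose that a safe ascent has a decoy. The decoy starts at a marked joint and ends at height $H$. So there is a first moment at which it is at the exit of its track or outside the track. Safety excludes the exit. The decoy has therefore stepped from the first joint to the middle state of the preceding piece $[0,1,0]$. Its next step must go down. The ascent then has a block $[0,1,0]$, which triggers a low guard, a contradiction.

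Finally, every leak starts at $s$ and can be extended to end at $s$. This gives the last assertion. ∎

## 3 A corridor with one side room

We first build links through which tokens move in one direction only. We then use them to check a computation.

### 3.1 One-way links

Let $H=6$. The host is the corridor $[4,1,3,2,5,1,6]$ with a side room $s$, as in Fig. 1.

```
A     B           C       D         t
4-3-2-1-2-3-2-3-4-5-4-3-2-1-2-3-4-5-6
      |
      0  s
```

*Fig. 1. The host. Numbers are heights.*

Every assembly with this host is a corridor with a side room, and its non-secret subautomaton is the corridor. Define the links

$$
\begin{aligned}
\beta_0&=[0,4,1,3,2,5,2,3,0], & g_1&=[0,3,2,5,0],\\
\beta_1&=[0,4,1,3,2,5,1,5,2,3,0],\qquad & g_2&=[0,3,2,5,1,6],\\
\beta_e&=[0,4,1,3,2,5,1,6], & g_3&=[0,5,1,4,0],\\
\beta_*&=[0,4,1,5,2,3,0].
\end{aligned}
$$

The direct walks $s\to A\to C\to s$, $s\to A\to D\to s$ and $s\to A\to t$ have profiles $\beta_0$, $\beta_1$ and $\beta_e$. They represent the bits $0,1$ and an end marker $e$. The link $\beta_*$ is a wildcard.

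The user may also turn around anywhere else. The next lemma accounts for these other walks.

**Lemma 3.1.** *Every block that reaches height $5$ crosses one of $\beta_0,\beta_1,\beta_e,g_1,g_2,g_3$.*

*Proof.* The block starts at $s$, visits $C$, and has neither $s$ nor $t$ as an inner state. We use two folds, each of which preserves heights and adjacency.

- For a walk avoiding $A$, send the two states strictly between $A$ and $B$ to the first two states to the right of $B$.
- For a walk staying to the left of $D$, send the three states strictly between $C$ and $D$ to the three states preceding $C$.

*Case 1: the block reaches $C$ without having visited $A$.* By the first fold, the part up to the first visit to $C$ crosses $[0,3,2,5]$. If the block ends at $s$, the rest crosses $[5,0]$, so the block crosses $g_1$. If it ends at $t$, cut the rest at its first visit to $D$. The pieces cross $[5,1]$ and $[1,6]$, so the block crosses $g_2$.

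In the remaining cases, $A$ is visited before $C$. The part up to the first visit to $A$ then crosses $[0,4]$.

*Case 2: the block ends at $t$.* The rest is a walk from $A$ to $t$ in the host corridor. The block crosses $\beta_e$.

*Case 3: the block ends at $s$ and visits $A$ after its last visit to $C$.* The part up to the last visit to $C$ crosses $[0,5]$. Cut the rest at its first visit to $B$ and at its first visit to $A$. The pieces cross $[5,1]$, $[1,4]$ and $[4,0]$. The block crosses $g_3$.

*Case 4: the block ends at $s$ and does not visit $A$ after its last visit to $C$.* By the first fold, the part after the last visit to $C$ crosses $[5,2,3,0]$. Consider the middle part, from the first visit to $A$ to the last visit to $C$. If it avoids $D$, it crosses $[4,1,3,2,5]$ by the second fold, and the block crosses $\beta_0$. Otherwise, cut it at its first visit to $D$. The pieces cross $[4,1,3,2,5,1]$ and $[1,5]$, and the block crosses $\beta_1$. ∎

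For $a\in\{0,1,e\}$ and $b\in\{0,1,e,*\}$, say that $a$ *matches* $b$ if $a=b$, or if $a$ is a bit and $b=*$.

**Lemma 3.2.** *Let $a\in\{0,1,e\}$ and $b\in\{0,1,e,*\}$. The link $\beta_b$ contains a walk with heights $\beta_a$ if and only if $a$ matches $b$. Every such walk goes from the first state of the link to the last. Moreover, $\beta_a$ crosses none of $g_1,g_2,g_3$.*

*Proof.* Each $\beta_a$ crosses itself. Both $[1,3,2,5]$ and $[1,3,2,5,1,5]$ cross $[1,5]$, so $\beta_0$ and $\beta_1$ cross $\beta_*$. We exclude all other possibilities.

Every $\beta_a$ begins with four upward steps. Only three are available from the last state of $\beta_0$, $\beta_1$ or $\beta_*$, and from the first state of $g_1$ or $g_2$. Hence a walk with heights $\beta_a$ in $\beta_b$ starts at the first state, and $\beta_a$ crosses neither $g_1$ nor $g_2$.

The profile $\beta_e$ reaches height $6$, which does not occur in $\beta_0$, $\beta_1$, $\beta_*$ or $g_3$. This settles $a=e$.

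If $a$ is a bit, then $\beta_a$ ends at height $0$, seven steps after being at height $5$. The first state of each $\beta_b$, and the last state of $g_3$, are at distance at least $11$ from every state of height $5$ in their link. The walk therefore cannot end at any of these states. This excludes returning to the first state, using the link $\beta_e$, and crossing $g_3$.

Finally, $\beta_0$ is too short to cross $\beta_1$. The profile $\beta_1$ makes four consecutive downward steps from height $5$, which is impossible in $\beta_0$. ∎

### 3.2 The lower bound

A *pattern* is a nonempty word over $\{0,1,*\}$, possibly followed by $e$. A word *avoids* a set $F$ of patterns if none of its factors matches a member of $F$ letter by letter.

**Proposition 3.1.** *Given a finite set $F$ of patterns and a binary word $x$ that avoids $F$, one can construct in polynomial time an assembly with the host of Fig. 1 and with $O(1+\sum_{p\in F}|p|)$ states. It has a leak if and only if $xye$ avoids $F$ for some binary word $y$. Every leak is longer than the shortest such $y$.*

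*Proof.* Take the guards for $g_1,g_2,g_3$. For each $p=p_1\cdots p_r\in F$, also take the track

$$Z\,\beta_{p_1}\cdots\beta_{p_r}.$$

On this track, let $z_0$ be the end of $Z$, and let $z_i$ be the end of $\beta_{p_i}$. For $0\le i<r$, mark $z_i$ exactly when $x$ has a suffix matching $p_1\cdots p_i$. In particular, $z_0$ is marked. By Proposition 2.1, it suffices to consider safe ascents.

($\Rightarrow$) Every block of a safe ascent reaches height $5$ and crosses no $g_i$. By Lemma 3.1, its closed blocks cross $\beta_{y_1},\dots,\beta_{y_m}$ for some binary word $y=y_1\cdots y_m$, and its last block crosses $\beta_e$. The ascent is longer than $y$.

Suppose that a factor of $xye$ matches $p\in F$. This factor is not contained in $x$. If its first $i>0$ letters lie in $x$, start a token at $z_i$. Otherwise, let a token wait at $z_0$ until the factor begins. By Lemma 3.2 and transitivity, the token can cross one link per block and reach the exit. This contradicts safety.

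($\Leftarrow$) Suppose that $xye$ avoids $F$. The host has an ascent with heights $\beta_{y_1}\cdots\beta_{y_m}\beta_e$. Its blocks reach height $5$ and, by Lemma 3.2, cross no $g_i$. So it triggers no guard.

The same lemma shows that a token can end a block at $z_i$, $i\ge1$, only if it began the block at $z_{i-1}$ and the current letter matches $p_i$. By induction, a token is at $z_i$ after a prefix $y'$ of $ye$ only if $xy'$ has a suffix matching $p_1\cdots p_i$. Hence no token reaches $z_r$, and the ascent is safe. ∎

**Example 3.1.** Let $F=\{0{*}1,\ 0e\}$. For $x=00$, the first pattern forces every later bit to be $0$, and the second forbids the end marker. The assembly satisfies all three properties. For $x=01$, the word $0101e$ avoids $F$, so the run with heights $\beta_0\beta_1\beta_e$ is a leak. The two systems differ only in their initial states.

**Theorem 3.1.** *Consider corridors with a side room that have two events, both observable, and whose only secret state is the side room. The set $X_0$ is part of the input.*

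1. *Verifying each of SCSO, SISO and Inf-SSO is PSPACE-complete.*
2. *There is a constant $c>0$ such that, for all sufficiently large $n$, some such system with at most $n$ states violates all three properties and has no leak shorter than $2^{cn}$.*

*Proof.* Membership follows from Remark 2.1.

Fix a deterministic linear bounded automaton $M$. On a given input, write its configurations $\kappa_0,\kappa_1,\dots$ as words of length $k-1$, merging the control state into the scanned symbol. Here $k\ge2$ is linear in the input length. A halting configuration is repeated forever. Put

$$a_1a_2a_3\cdots=\#\kappa_0\#\kappa_1\#\cdots.$$

This is a word over a fixed alphabet $\Delta$. There is a function $f$, depending only on $M$, such that

$$a_{j+k+1}=f(a_j,a_{j+1},a_{j+2})\qquad(j\ge1).\tag{1}$$

We may assume that a special symbol $a_{\rm acc}$ occurs exactly in the accepting configurations.

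Encode the symbols of $\Delta$ injectively by binary words of a common length $d$ and of the form

$$\langle a\rangle=110\,b_10\,b_20\cdots b_q0.$$

In a concatenation of codewords, $11$ occurs only at the beginning of a codeword. So every occurrence of a codeword is aligned. Let $x=\langle\#\kappa_0\#\rangle$, and let $F$ consist of two families.

- For all $a,a',a''\in\Delta$ and $1\le i\le d$, take the pattern $\langle aa'a''\rangle\,{*}^{d(k-2)+i-1}\,b$, where $b$ is the complement of the $i$th bit of $\langle f(a,a',a'')\rangle$.
- For each $w\in\{0,1\}^d$ other than $\langle a_{\rm acc}\rangle$, take the pattern $we$.

By alignment and (1), every prefix of $\langle a_1a_2\cdots\rangle$ avoids the first family. In particular, $x$ avoids $F$. Conversely, if a binary word $xy$ is not such a prefix, its first incorrect bit completes a pattern of the first family. Thus $xye$ avoids $F$ exactly when $xy$ is a prefix of the encoded computation that ends in $\langle a_{\rm acc}\rangle$.

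The set $F$ has a constant number of patterns, each of length $O(k)$. Proposition 3.1 gives a system with $O(k)$ states that has a leak exactly when $M$ accepts. By Proposition 2.1, the three properties coincide on it.

For (1), choose $M$ with a PSPACE-complete language and recall that PSPACE is closed under complement. For (2), let $M$ count in binary on its whole tape and then accept. The shortest admissible $y$ has length $2^{\Omega(k)}$. ∎

**Remark 3.1.** For the systems in part (2), $Obs(G_{dss})$ has $2^{\Omega(n)}$ states although $G_{dss}$ is a path. Any search that follows transitions of the compositions in [1] to a leaking state takes $2^{\Omega(n)}$ steps, whatever its order of exploration or pruning rule.

The reduction has linear size, which also constrains arbitrary algorithms. Verification in time $2^{o(n)}$ on this class would decide every language in deterministic linear space in time $2^{o(n)}$. Verification in time $2^{o(n/\log n)}$ would refute the Exponential Time Hypothesis. Indeed, a 3-CNF formula with $v$ variables and $O(v)$ clauses has $O(v\log v)$ bits and is decidable in linear space, and such formulas suffice by the sparsification lemma [18].

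**Remark 3.2.** The events need not report a direction. Label a passage between heights $h$ and $h+1$ by $h\bmod2$ in both directions. For runs starting at height $0$, these labels and the heights determine each other. Hence Theorem 3.1 also holds for the undirected automata of [12].

**Remark 3.3.** Hardness persists for systems known to be opaque in the standard sense, at the price of one more state and one unobservable event. Attach a non-secret initial state $s'$ to $s$ by an unobservable passage. A run from $s$ can instead start at $s'$, and every visit to $s$ can be followed by an unseen visit to $s'$. So standard initial-state, current-state and infinite-step opacity hold. The strong properties are unchanged, because no new observation arises and no non-secret run leaves $s'$.

## 4 Corridors and rings

A map with no state of degree at least three is a corridor or a ring. We show that exponential shortest leaks cannot occur on these maps, and then determine the worst case for corridors.

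### 4.1 Upper bounds

**Theorem 4.1.** *Let $G$ be a corridor or a ring, with arbitrary $\Sigma_o$, $X_0$ and $X_S$. If a leak starts at $x_0$, then some leak from $x_0$ has length at most $n(n-1)/2$ on a corridor, and at most $n^4$ on a ring. Verifying SCSO, SISO and Inf-SSO on these maps is in coNP.*

*Proof.* Write $\bar\rho$ for the reverse of a walk $\rho$. If a run $\pi\rho\pi'$ has a decoy, so does $\pi\rho\bar\rho\rho\pi'$: split the decoy into three parts with the corresponding observations and retrace the middle one. Likewise, if $\pi\rho$ has a decoy, so does $\pi\rho\bar\rho$. A shortest leak from $x_0$ therefore has no factor $\rho\bar\rho\rho$ and no suffix $\rho\bar\rho$ with $\rho$ nonempty.

Cut this leak at its changes of direction, into pieces of lengths $d_1,\dots,d_r$. If $r\ge2$, the condition on suffixes gives $d_{r-1}<d_r$. The condition on factors excludes $d_{i-1}\ge d_i\le d_{i+1}$. Backward induction now gives

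$$d_1<d_2<\dots<d_r.$$

On a corridor, $d_r\le n-1$, which proves the first bound.

On a ring, suppose that $d_r>n^2$. The leak without its last step has a decoy. After $0,n,\dots,n^2$ steps of the last piece, the leak is in the same state. At two of the corresponding $n+1$ moments, the decoy is also in the same state. Repeating the decoy's closed walk between these moments matches arbitrarily many further laps. A prefix of the resulting run is a decoy for the whole leak, a contradiction. Hence $d_r\le n^2$, and the total length is at most $n^4$.

Whether a given run is a leak can be checked in polynomial time. A leak from a secret state certifies that SISO fails. On a map, any leak certifies that SCSO and Inf-SSO fail. ∎

### 4.2 Lower bounds

Let $\Gamma$ be a finite set of labels, identified with $\{1,\dots,\gamma\}$, and put $H=2\gamma+2$. For $W\subseteq\Gamma$ with $\Gamma\setminus W=\{i_1<\dots<i_r\}$, define

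$$S_W=[0,\ 2i_1,\ 2i_1-1,\ \dots,\ 2i_r,\ 2i_r-1,\ H-1].$$

This is a slope with one notch for each label outside $W$. The *hill* $\Lambda_W$ is the link formed by $S_W$ followed by its reverse.

**Lemma 4.1.** *If $a\in W$, the heights $\Lambda_{\{a\}}$ can be walked in $\Lambda_W$ from either end to either end. If $a\notin W$, they cannot be walked in $\Lambda_W$.*

*Proof.* If $a\in W$, then $S_{\{a\}}$ has all the notches of $S_W$. Its other notches can be walked by stepping back and forth, so it crosses $S_W$. The first claim follows by symmetry.

If $a\notin W$, each monotone piece of $\Lambda_W$ has all its heights at most $2a$ or all its heights at least $2a-1$. But $S_{\{a\}}$ rises from $2a-2$ to $2a+1$ without turning. ∎

The host is now a row of hills numbered $-K,\dots,-1,1,\dots,K$, followed by $[0,H]$. Hill $i$ has a label $\lambda(i)$ and is a copy of $\Lambda_{\{\lambda(i)\}}$. The state $s$ lies between the neighbouring hills $-1$ and $1$. All tracks other than the low guards will consist of hills, and we describe them by their lists of sets $W$. The assembly is a corridor.

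A *tour* is a sequence of host hills that starts with $-1$ or $1$, has equal or neighbouring consecutive entries, and ends at the first occurrence of $K$. A tour defines an ascent: walk directly up and down each listed hill, descending on the side of the next one, and finally climb to $t$. We call the tour *safe* if this ascent is safe.

This ascent triggers no low guard, and its last block triggers nothing. By Lemma 4.1, at a tour entry with label $a$, a token chooses an adjacent link whose set contains $a$ and moves to either end of that link. If there is no such link, the token cannot continue.

**Lemma 4.2.** *The assembly has a leak if and only if there is a safe tour. Every leak is at least as long as the shortest safe tour.*

*Proof.* A safe tour gives a leak by Proposition 2.1.

Conversely, take a safe ascent. Its closed blocks all reach height $H-1$. The hills on which its blocks lie, up to the first block on hill $K$, form a tour. A block on hill $i$ crosses $\Lambda_{\{\lambda(i)\}}$: use the symmetry of the hill to place the part before its first visit to the top on the first slope, and the rest on the second. So any exit reached by a token of the tour is also reached by a token of the given ascent. The tour is therefore safe. ∎

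**Theorem 4.2.** *Consider corridors with two events, both observable, and one secret state. The set $X_0$ is part of the input.*

1. *Among such systems with at most $n$ states, the worst-case length of a shortest leak is $\Theta(n^2)$.*
2. *Verifying each of SCSO, SISO and Inf-SSO is coNP-complete.*

*Proof.* Theorem 4.1 gives both upper bounds. By Proposition 2.1 and Lemma 4.2, it remains to construct tracks with suitable safe tours.

(1) Let $\Gamma=\{-,+\}\times\mathbb Z_3$ and $K=3k+1$, and put $\lambda(\pm d)=(\pm,d\bmod3)$. For a sign $\eta$ and an integer $N\ge3k$, consider the track $W_1,\dots,W_N$ with

$$W_d=\{-,+\}\times\{d\bmod3\}\quad(d<N),\qquad W_N=\{(\eta,N\bmod3)\}.$$

Mark the joint before link $3i+1$ for each $0\le i<k$.

Any three consecutive links have distinct residues. So a token starting before link $3i+1$ must use link $3i+d$ when the tour is on hill $\pm d$. It can do so until the tour first reaches distance $d=N-3i$. At that moment it can reach the exit if the sign is $\eta$, and otherwise it cannot continue.

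Take the two tracks with $(N,\eta)=(3k,+)$ and $(N,\eta)=(3k+1,-)$. A tour is safe exactly when, for each $1\le i\le k$, it first reaches distance $3i$ on the left and distance $3i+1$ on the right. The tour that goes directly to $-3,4,-6,7,\dots,-3k,3k+1$ in turn is safe. Every safe tour visits these hills in this order, so its length is at least $\sum_{i=1}^k6i\ge3k^2$. The assembly has $O(k)$ states.

(2) Take a 3-CNF formula on variables $1,\dots,k$, with three distinct variables in each clause. Let $K=2k+2$, and give each hill its own label. A tour will assign the value $b\in\{0,1\}$ to variable $i$ by turning at hill $2i+b$. We use two kinds of tracks, each with only its second joint marked.

*Order tracks.* For each two consecutive entries $a,a'$ of the list

$$2,\,-1,\,4,\,-2,\,\dots,\,2k,\,-k,\,2k+2,$$

take the track $\Gamma\setminus\{a\},\{a'\}$. It is triggered exactly when $a'$ occurs with no earlier $a$.

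*Clause tracks.* Let a clause have variables $i_1<i_2<i_3$ and falsifying values $b_1,b_2,b_3$. Put $\mu_j=2i_j+b_j$. Its track is the concatenation, for $j=1,2,3$, of the lists

$$\Gamma,\ \{\mu_j-1\},\ \{\mu_j\},\ \{\mu_j-1\}.$$

The assembly has polynomial size. We claim that a safe tour exists exactly when the formula is satisfiable.

($\Rightarrow$) A safe tour ends at $2k+2$, so it first visits the hills of the displayed list in the listed order. Let $m_i$ be the largest hill visited before the first visit to $-i$. Then $m_i\in\{2i,2i+1\}$. Assign the value $m_i-2i$ to variable $i$.

Around its first visit to $m_i$, the tour has a factor $m_i-1,m_i,\dots,m_i,m_i-1$. These factors occur in the order of $i$ and are separated by visits to negative hills. If a clause were false, a token could cross its three groups of singleton links during the three corresponding factors, crossing and waiting on the links $\Gamma$ in between. This would trigger the clause track. So the assignment satisfies the formula.

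($\Leftarrow$) Given a satisfying assignment, let $m_i$ be $2i$ plus the value of variable $i$. Start at hill $1$ and go directly to $m_1,-1,m_2,-2,\dots,m_k,-k,K$ in turn. No order track is triggered.

Suppose that a token passes consecutive links $\{\mu-1\},\{\mu\},\{\mu-1\}$. Consider its first use of the third link and its last earlier use of the first. Between them it uses only the middle link, and it does so at least once. So the tour turns at $\mu$, and $\mu$ is one of the $m_i$. Triggering a clause track would therefore require all three falsifying values. Hence the tour is safe. ∎

## 5 Unknown initial state

Both lower bounds use a proper subset of the states as $X_0$. We now consider an intruder who has no information about the initial state.

A relation $R\subseteq X\times(X\setminus X_S)$ is a *simulation* if, whenever $(x,y)\in R$ and $x'\in\delta(x,\sigma)$, there is a non-secret $y'\in\delta(y,\sigma)$ with $(x',y')\in R$. The largest simulation is computable in polynomial time by repeatedly deleting pairs that violate this condition.

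**Theorem 5.1.** *Let $G$ be a map with $X_0=X$ and $\Sigma_o=\Sigma$, whose non-secret states induce a disjoint union of paths. Then SCSO, SISO and Inf-SSO are equivalent. They hold if and only if the largest simulation relates every state to some non-secret state. In particular, they can be verified in polynomial time.*

*Proof.* Since $X_0=X$, every walk that contains a leak is a leak. By connectivity, a leak can be extended to start and end in $X_S$. So the three properties are equivalent.

($\Leftarrow$) The simulation supplies a decoy for every run, step by step.

($\Rightarrow$) Suppose that there is no leak. Number the non-secret states so that adjacent ones have consecutive numbers, and identify them with their numbers. Form the graph on $X\times\{0,1\}$ in which every transition of $G$ flips the second coordinate. Each connected component contains a copy of every state of $G$.

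For a walk $\pi$ in this graph from $(x,b)$, let $E(\pi)$ be the set of last states of the non-secret walks of $G$ that have the same events and start at a number of parity $b$. The parity of every element of $E(\pi)$ is the second coordinate of the last vertex of $\pi$.

We first claim that in some component, all the sets $E(\pi)$ are nonempty. Otherwise, fix $x\in X$. By extending walks with empty sets, we obtain closed walks $\pi_0$ at $(x,0)$ and $\pi_1$ at $(x,1)$ with $E(\pi_0)=E(\pi_1)=\emptyset$. Both have even length. Project them to $G$ and concatenate them. A decoy starting at an even number fails during $\pi_0$, and one starting at an odd number fails by the end of $\pi_1$. This gives a leak, a contradiction.

On such a component, define

$$\varphi(z)=\max\{\min E(\pi):\pi\text{ ends at }z\}.$$

Consider a transition from $z$ to $z'$ with event $\sigma$, and a walk $\pi$ attaining $\varphi(z)$. Write $\pi\sigma$ for its extension by this transition, and $\pi\sigma\bar\sigma$ for the further step back. All elements of $E(\pi)$ other than $\varphi(z)$ are at least $\varphi(z)+2$.

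The state $\varphi(z)$ has a non-secret $\sigma$-successor. If it had none, every element of $E(\pi\sigma\bar\sigma)$ would be two steps from a number at least $\varphi(z)+2$, and hence at least $\varphi(z)$. It would also differ from $\varphi(z)$, because it does have a non-secret $\sigma$-successor. This would contradict the maximality of $\varphi(z)$.

Let $y$ be the least such successor. Then $y\le\varphi(z)+1$, while successors of the other elements of $E(\pi)$ are at least $\varphi(z)+1$. Therefore

$$\varphi(z)-1\le y=\min E(\pi\sigma)\le\varphi(z').$$

By parity, $\varphi(z')\ne\varphi(z)$. If $\varphi(z')<\varphi(z)$, the inequalities force $y=\varphi(z')$. Otherwise, apply the same argument to the reverse transition. In both cases, $\varphi(z')\in\delta(\varphi(z),\sigma)$.

The pairs $(x,\varphi(x,b))$, with $(x,b)$ in the chosen component, thus form a simulation that covers $X$. ∎

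## 6 Concluding remarks

The exponential construction of [1] cannot be made subexponential in size or search depth merely because the system is a location model with a path as its non-secret part. With a given set of initial states, adding one side room to a corridor raises the worst-case shortest leak from $\Theta(n^2)$ to $2^{\Theta(n)}$. It also raises the complexity of all three strong properties from coNP-complete to PSPACE-complete. The systems used for these lower bounds become verifiable in polynomial time when every state is made initial.

We have not determined the best constant in the exponent of Theorem 3.1. Our lower bounds also use several non-secret initial states. The complexity of SCSO on a corridor with a side room and a single initial state remains open.
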